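\documentclass[11pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newcommand{\F}{\mathbb F_p}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cL}{\mathcal L}
\newcommand{\uu}{\mathbf u}
\newcommand{\xx}{\mathbf x}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title[Chirp matrices with few rates]{Chirp matrices with few rates: a sharp uncertainty principle and limits for RIP}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study how far the chirp construction of RIP matrices can be improved. For a prime $p$ and any $L$ chirp bases of $\mathbb C^p$, with $2\le L\le p^{1/3}$, we show that every unit vector has average entropy at least $\frac12\log(pL)-O(1)$. Consecutive rates attain this bound. For fixed aspect ratio and RIP constant, any set of $L\le p^{1/3}/\log^2p$ rates, with $L$ large and with random frequencies, gives RIP matrices of order $\gg\sqrt{pL}$. We also show that the explicit $n\times N$ matrices of Ford, Kutzarova and Shakan fail RIP at order $n^{0.5013}$ for large $n$, and that the best exponent in the estimate for energies of dilates which they use is $1/2$.
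\end{abstract}

\maketitle

\section{Introduction}

Let $0<\delta<1$. An $n\times N$ complex matrix $\Phi$ has the Restricted Isometry Property (RIP) of order $k$ with constant $\delta$ if
\[
\big|\,\|\Phi\xx\|_2^2-\|\xx\|_2^2\,\big|\le\delta\|\xx\|_2^2
\]
whenever $\xx$ is $k$-sparse, that is, has at most $k$ nonzero entries. The first explicit examples with $k$ a power larger than $\sqrt n$ are due to Bourgain, Dilworth, Ford, Konyagin and Kutzarova \cite{BDFKK,STOC}. Here $n=p$ is an odd prime, and the columns are the chirps
\[
\uu_{a,b}=p^{-1/2}\big(e_p(ax^2+bx)\big)_{x\in\F},\qquad e_p(y)=e^{2\pi iy/p},
\]
with \emph{rate} $a$ in a set $\cA$ and \emph{frequency} $b$ in a set $\cB$. We call this matrix $\Phi(\cA,\cB)$. The sets used in \cite{STOC} depend on an even integer $m\ge100$ and are recalled in Section \ref{sec:ex}. With $m=7586$, Ford, Kutzarova and Shakan obtained the following.

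\medskip
\noindent\textit{Theorem A} \cite{FKS}. Put $\eps=3.26\cdot10^{-7}$. If $k$ is large and $k^{2-\eps}\le N\le k^{2+\eps}$, then $N$ columns of such a matrix form an $n\times N$ RIP matrix of order $k\gg n^{1/2+\eps/4}$.
\medskip

K\"ummerle and Mixon \cite{KM} have since reached $k=n^{2/3-o(1)}$ with different explicit matrices. Our question is how much room is left in the chirp construction.

The chirps of one rate form an orthonormal basis. We let $(\uu_{\infty,b})_b$ be the standard basis. These $p+1$ bases are mutually unbiased:
\begin{equation}\label{mub}
|\langle\uu_{a,b},\uu_{a',b'}\rangle|=p^{-1/2}\qquad(a\ne a').
\end{equation}
Hence a vector cannot be concentrated on much fewer than $\sqrt p$ coefficients in each of two bases. Our main result says that $L$ bases, however they are chosen, gain a further factor $\sqrt L$, provided $L\le p^{1/3}$. For a unit vector $f\in\mathbb C^p$ write
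\[
w(a,b)=|\langle f,\uu_{a,b}\rangle|^2,\qquad H_a(f)=-\sum_bw(a,b)\log w(a,b).
\]
Implied constants are absolute unless a subscript indicates otherwise.

\begin{thm}\label{thm1}
Let $\cA\subseteq\F\cup\{\infty\}$ have $L$ elements, where $2\le L\le p^{1/3}$. For every unit vector $f$ and every $X\ge\sqrt p$,
\begin{equation}\label{main}
\frac1L\sum_{a\in\cA}\ \sum_{b:\,w(a,b)\ge1/X}w(a,b)\ll\Big(\frac X{\sqrt{pL}}\Big)^{1/4}.
\end{equation}
If $\cA=\{1,\dots,L\}$, the left side is at least $1/2$ for some $f$ and some $X\ll\sqrt{pL}$.
\end{thm}

\begin{cor}\label{cor1}
For $2\le L\le p^{1/3}$,
\[
\min_{|\cA|=L}\ \min_{\|f\|_2=1}\ \frac1L\sum_{a\in\cA}H_a(f)=\frac12\log(pL)+O(1).
\]
\end{cor}

Ambainis \cite{Am} proved the upper bound with an error $o(\log p)$. The earlier lower bounds are $\frac12\log p$, due to Maassen and Uffink \cite{MU}, and bounds of size $\log L+O(1)$; see \cite{WYM} and the survey \cite{CBTW}. We know of no previous improvement of the former by an unbounded amount that holds for all $\cA$ of a given size $L\le\sqrt p$. Unbiasedness alone cannot give one, as Ballester and Wehner \cite{BW} showed in square dimensions. For $L>p^{1/3}$, averaging over subsets of $\cA$ gives the lower bound $\frac23\log p-O(1)$, and we have not determined the truth. Nor do we claim that the exponent $1/4$ in \eqref{main} is optimal.

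Theorem \ref{thm1} implies that no arithmetic property of the rates is needed to pass the square root barrier.

\begin{thm}\label{thm2}
There is a constant $c>0$ with the following property. Let $0<\delta<1$ and $R\ge1$, and let $\cA\subseteq\F$ have $L$ elements, where $2R\le L\le p^{1/3}/\log^2p$. Then there is a set $\cB\subseteq\F$ with $|\cA||\cB|\ge Rp$ such that $\Phi(\cA,\cB)$ has RIP with constant $\delta$ of every order
\[
k\le c\,\delta^{10}R^{-4}\sqrt{pL}.
\]
\end{thm}

For fixed $\delta$ and $R$ this reaches $k\gg p^{2/3}/\log p$. The set $\cB$ is random, so we obtain no new explicit matrices. For the explicit sets we have the following limit.

\begin{thm}\label{thm3}
Fix an even $m\ge100$, let $p$ be large in terms of $m$, and let $\cA,\cB$ be the sets of \cite{STOC,FKS}. No matrix formed by $p/2$ or more columns of $\Phi(\cA,\cB)$ has RIP of order $k\ge p^{1/2+0.13/m}$ with any constant $\delta<1$.
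\end{thm}

The matrices of Theorem A have $N\ge p/2$. Thus no analysis of them can raise $\eps$ to $6.9\cdot10^{-5}$, and no other choice of $m\ge100$ can raise it above $0.0052$. Part of the loss is due to the choice of $\cB$. Indeed, Theorem \ref{thm2} with $R=2p^{1/(402m)}$ shows that the same $\cA$, with another set of frequencies of the same size, has order $p^{1/2+0.24/m}$.

In \cite{FKS}, the saving that comes from having many rates is drawn from an estimate of Bourgain \cite{Bo}. If $A,B\subseteq\F$ are nonempty, $0\notin B$ and $|B|\le|A|$, then
\begin{equation}\label{dil}
\sum_{b\in B}E(A,bA)\ll\min(p/|A|,|B|)^{-c_0}|A|^3|B|,
\end{equation}
where $E(A,bA)$ counts the solutions of $a_1+ba_2=a_3+ba_4$ in $A$. The value used in \cite{FKS} is $c_0=1/3$, from Murphy and Petridis \cite{MP}, and the possibility is raised there that every $c_0<1$ is admissible. This is not the case.

\begin{thm}\label{thm4}
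The estimate \eqref{dil} holds with $c_0=1/2$, and with no larger $c_0$.
\end{thm}

All of our positive results rest on the Szemer\'edi--Trotter theorem for prime fields. We quote Lewko's version; a similar bound was found independently by Miao and Xie \cite{MX}.

\begin{prop}[{\cite[Theorem 1]{Le}}]\label{ST}
The number of incidences between a set $P$ of points and a set $\cL$ of lines in $\F^2$ satisfies
\[
I(P,\cL)\le3(|P||\cL|)^{2/3}+|P|+|\cL|+|P||\cL|/p.
\]
\end{prop}

Theorem \ref{thm4} follows quickly from Proposition \ref{ST} and the classical lattice example. Theorem \ref{thm1} takes more work, because the weights $w(a,b)$ need not be the masses of lines under any positive measure. Their autocorrelations in $b$ are, and we show that for an extremal $f$ these retain enough information.

\section{Construction of the examples}\label{sec:ex}

The first two examples use a vector supported on a short interval, as in \cite{Am}. For a positive integer $X$, an \emph{$X$-block} is a set of pairs $(a_0+a,b_0+b)\in\F^2$, where $a_0,b_0$ are fixed and $a,b$ run over the integers with $0\le a\le X^2/p$ and $0\le b<X$.

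\begin{lem}\label{block}
A matrix containing $64X$ chirps from one $X$-block does not have RIP of order $64X$ with any constant $\delta<1$.
\end{lem}

\begin{proof}
Let $Y=\lceil p/(8X)\rceil$. Put $f(x)=Y^{-1/2}e_p(a_0x^2+b_0x)$ for $0\le x<Y$, and $f(x)=0$ otherwise. On the support of $f$ we have $0\le ax^2+bx\le p/64+p/8<p/6$, so $\operatorname{Re}e_p(ax^2+bx)\ge1/2$. Every chirp $\uu$ in the block therefore has $|\langle f,\uu\rangle|^2\ge Y/(4p)\ge1/(32X)$. The submatrix formed by $64X$ of them has squared norm at least $2$.
\end{proof}

In particular, the power of $L$ in Theorem \ref{thm2} cannot be raised. With $X=\lceil\sqrt{pL}\rceil$, the set $\{1,\dots,L\}\times\F$ is covered by at most $2p/X$ blocks, so the lemma applies to any $128p$ of its chirps.

The sets of \cite{STOC,FKS} are
\[
\cA=\{1,\dots,\lfloor p^{1/(2m)}\rfloor\},\qquad
\cB=\Big\{\sum_{i=0}^{r-1}x_i(2M)^i:\ 0\le x_i<M\Big\},
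\]
where $M=\lfloor2^{2.01m-1}\rfloor$ and $r=\lfloor(\log_2p)/(2.01m)\rfloor$. Note that $(2M)^r\le p$.

To prove Theorem \ref{thm3}, let $X=(2M)^j$ be the largest power of $2M$ with $64X\le p^{1/2+0.13/m}$. Then $X^2/p\gg_mp^{0.26/m}$, so $\cA$ is covered by $O_m(p^{0.24/m})$ intervals of length $X^2/p$. Since $2M\ge2^{2m}$,
\[
2^j\le X^{1/(2m)}\le p^{0.251/m},\qquad 2^r\ge\tfrac12p^{0.497/m}.
\]
In particular $j<r$. Fixing the top $r-j$ digits, we cover $\cB$ by
\[
M^{r-j}=\frac{(2M)^r2^{j-r}}X\le\frac{2p^{1-0.246/m}}X
\]
intervals of $X$ integers. Hence $O_m(p^{1-0.006/m}/X)$ blocks cover $\cA\times\cB$. For large $p$, one of them contains $64X$ of any given $p/2$ columns. Lemma \ref{block} now gives Theorem \ref{thm3}.

\begin{lem}\label{tent}
Let $2\le L\le p$. There is a unit vector $f$ such that
\[
\sum_{|b|<p/2}b^2w(a,b)\ll pL\qquad(1\le a\le L).
\]
\end{lem}

\begin{proof}
Let $Y=\lceil\sqrt{p/L}\rceil$, and take $f(x)$ proportional to $\max(0,1-|x|/Y)$ for $|x|<p/2$. Put $F(x)=f(x)e_p(-ax^2)$. Then
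\[
|F(x+1)-F(x)|\le|f(x+1)-f(x)|+2\pi L|2x+1|\,|f(x)|/p.
\]
By Parseval's identity,
\[
\sum_b|e_p(b)-1|^2w(a,b)=\sum_x|F(x+1)-F(x)|^2\ll\frac1{Y^2}+\frac{L^2Y^2}{p^2}\ll\frac Lp.
\]
Finally, $|e_p(b)-1|\ge4|b|/p$.
\end{proof}

For this $f$, Chebyshev's inequality places three quarters of the mass of $w(a,\cdot)$ on $D\ll\sqrt{pL}$ frequencies. Those with $w(a,b)<1/(4D)$ carry at most one quarter, which proves the last assertion of Theorem \ref{thm1}. Also, by Gibbs' inequality,
\[
H_a(f)\le\log\sum_{|b|<p/2}e^{-b^2/(pL)}+\sum_{|b|<p/2}\frac{b^2w(a,b)}{pL}\le\frac12\log(pL)+O(1).
\]
This is the upper bound in Corollary \ref{cor1}.

The example for Theorem \ref{thm4} is Erd\H os's configuration of a grid and lines of small rational slope. Let $H\ge2$ and $Y$ be integers with $H^2\le Y\le p/H^2$, and take
\[
A=\{1,\dots,Y\},\qquad B=\{u/v:\ 1\le u,v\le H,\ (u,v)=1\}\subseteq\F.
\]
These fractions are distinct modulo $p$, so $|B|\asymp H^2$ and $|B|\le\min(|A|,p/|A|)$. For $b=u/v$, the quadruples with $a_1-a_3=ut$, $a_4-a_2=vt$ and $0\le t\le Y/(2H)$ show that $E(A,bA)\ge Y^3/(8H)$. The left side of \eqref{dil} is thus $\gg|A|^3|B|^{1/2}$. Letting $H\to\infty$ gives $c_0\le1/2$.

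\section{Main tools}\label{sec:tools}

In the first two lemmas, $\mu$ is a probability measure on $\F^2$ and $\cL$ is the set of all lines in $L$ given directions. We write
\[
U=\Big(\sum_z\mu(z)^2\Big)^{1/2},\qquad\nu=\max(\|\mu\|_\infty,1/p),\qquad
S(y)=\sum_{\ell\in\cL:\ \mu(\ell)\ge y}\mu(\ell).
\]
Clearly $S(y)\le L$.

\begin{lem}\label{lines}
We have $S(y)\ll1+U^2/y^2$ for $y\ge4\nu$. For every $X>0$,
\begin{equation}\label{energy}
\sum_{\ell\in\cL}\mu(\ell)\min\big(\mu(\ell),1/X\big)\ll L\nu+1/X+U\sqrt L.
\end{equation}
\end{lem}

\begin{proof}
Let $P_t=\{z:\mu(z)>t\}$. Then $\int_0^\nu|P_t|\,dt=1$ and $|P_t|\le\min(1/t,U^2/t^2)$. Splitting the integral at $t=U^2$ gives $\int_0^\nu|P_t|^{2/3}dt\le6U^{2/3}$. Let $\cL'$ be the set of lines counted in $S=S(y)$, so that $|\cL'|\le S/y$. By Proposition \ref{ST},
\[
S=\int_0^\nu I(P_t,\cL')\,dt\le18(SU/y)^{2/3}+1+2\nu S/y.
\]
For $y\ge4\nu$ the last term is at most $S/2$, and the first claim follows. The left side of \eqref{energy} equals
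\[
\int_0^{1/X}S(y)\,dy\ll L\nu+\frac1X+\int_0^\infty\min(L,U^2/y^2)\,dy,
\]
and the last integral is $2U\sqrt L$.
\end{proof}

We can now finish Theorem \ref{thm4}. Let $\mu$ be uniform on $A\times A$, and use the lines $x+by=d$ with $b\in B$. Here $U=1/|A|$, and every line has $\mu(\ell)\le1/|A|$. By \eqref{energy} with $X=|A|$,
\[
\sum_{b\in B}E(A,bA)=|A|^4\sum_{\ell\in\cL}\mu(\ell)^2\ll|A|^3|B|\Big(\frac1{|A|}+\frac{|A|}p+\frac1{|B|^{1/2}}\Big).
\]
As $|B|\le|A|\le p$, this implies \eqref{dil} with $c_0=1/2$.

The next lemma applies Proposition \ref{ST} a second time, to the points that lie on many heavy lines.

\begin{lem}\label{points}
Suppose that $\|\mu\|_\infty\le1/p$, $L\le p^{1/3}$ and $0<X\le\sqrt{pL}$. Put $\kappa=X^2/(pL)$ and $g(\ell)=\min(1,X\mu(\ell))$. If $\phi$ is a function on $\F^2$ with
\[
0\le\phi(z)\le\frac1L\sum_{\ell\in\cL:\ z\in\ell}g(\ell),\qquad\sum_z\phi(z)^2\le p,
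\]
then
\[
\sum_z\phi(z)^4\ll p/L^2+\kappa^{3/2}p^2U^2.
\]
\end{lem}

\begin{proof}
Observe that $\phi\le1$ and $XL\le p$. Let $8/L\le t\le1$ and $P=\{z:\phi(z)>t\}$. For $0<v\le1$, let $\cL_v$ consist of the lines of $\cL$ with $g(\ell)\ge\max(v,t/2)$. The lines with $g(\ell)<t/2$ contribute at most $t/2$ to the bound for $\phi(z)$, so
\begin{equation}\label{rich}
\tfrac12tL|P|\le\int_0^1I(P,\cL_v)\,dv.
\end{equation}
Since $t/(2X)\ge4/p$, Lemma \ref{lines} gives $|\cL_v|\ll X/v+X^3U^2/\max(v,t)^3$. Hence
\[
\int_0^1|\cL_v|^{2/3}dv\ll X^{2/3}+X^2U^{4/3}/t.
\]
Also $\int_0^1|\cL_v|\,dv\le XS(t/(2X))$. This is at most $XL\le p$, and it is also $O(X+X^3U^2/t^2)$.

Insert Proposition \ref{ST} into \eqref{rich}. The terms $|P|$ and $|P||\cL_v|/p$ contribute at most $2|P|\le tL|P|/4$, and may be absorbed on the left. We obtain
\[
tL|P|\ll|P|^{2/3}\big(X^{2/3}+X^2U^{4/3}/t\big)+X+X^3U^2/t^2,
\]
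and therefore
\[
|P|\ll\frac{X^2}{L^3t^3}+\frac{X^6U^4}{L^3t^6}+\frac X{Lt}+\frac{X^3U^2}{Lt^3}.
\]
The first and third terms are at most $p/(L^2t^3)$. The fourth is the geometric mean of the second and $L$, and $L\le p/L^2$. Thus
\[
|\{\phi>t\}|\ll\frac p{L^2t^3}+\frac{\kappa^3p^3U^4}{t^6}\qquad(8/L\le t\le1).
\]
For every $t>0$ we also have $|\{\phi>t\}|\le p/t^2$. It follows that
\[
\sum_z\phi(z)^4=4\int_0^1t^3|\{\phi>t\}|\,dt\ll\frac p{L^2}+\int_0^\infty\min\Big(pt,\frac{\kappa^3p^3U^4}{t^3}\Big)dt.
\]
The last integral equals $\kappa^{3/2}p^2U^2$.
\end{proof}

To pass from vectors to measures we use the ambiguity function. For $z=(h,\xi)\in\F^2$ let $W_zf(x)=e_p(\xi x)f(x-h)$. For a $p\times p$ matrix $T$ put $\chi_T(z)=\tr(TW_z^*)$, and for a vector $f$ put
\[
\chi_f(z)=\chi_{ff^*}(z)=\langle f,W_zf\rangle.
\]
The matrices $p^{-1/2}W_z$ form an orthonormal basis for the trace inner product, so
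\begin{equation}\label{pars}
\sum_z\chi_T(z)\overline{\chi_Q(z)}=p\tr(TQ^*).
\end{equation}
Let $\ell_{a,d}$ be the line $\xi-2ah=d$, and let $\ell_{\infty,d}$ be the line $h=d$. We write $T\preceq Q$ when $Q-T$ is positive semidefinite. The identities behind the next lemma are standard in time-frequency analysis. The measure $|\chi_f|^2/p$, which we shall use, also underlies the stabilizer test of Gross, Nezami and Walter \cite{GNW}.

\begin{lem}\label{amb}
Let $f\in\mathbb C^p$, $a\in\F\cup\{\infty\}$ and $c(b)=\langle f,\uu_{a,b}\rangle$.
\begin{enumerate}
\item[(i)] If $z\in\ell_{a,d}$, then $|\chi_f(z)|\le\sum_b|c(b)c(b+d)|\le\|f\|_2^2$.
\item[(ii)] $\sum_{z\in\ell_{a,d}}|\chi_f(z)|^2=p\sum_b|c(b)|^2|c(b+d)|^2$.
\item[(iii)] If $0\preceq T\preceq Q$, then $\sum_z|\chi_T(z)|^4\le\sum_z|\chi_Q(z)|^4$.
\end{enumerate}
\end{lem}

\begin{proof}
For $a\in\F$ and $z=(h,2ah+d)$ we have $W_z\uu_{a,b}=e_p(ah^2-bh)\uu_{a,b+d}$. Hence
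\[
\chi_f(z)=e_p(-ah^2)\sum_bc(b+d)\overline{c(b)}\,e_p(bh).
\]
For $a=\infty$ we have instead $\chi_f(d,\xi)=\sum_bc(b+d)\overline{c(b)}\,e_p(-\xi(b+d))$. In both cases (i) is immediate and (ii) is Parseval's identity.

If $y=(h',\xi')$, then $\chi_{W_yTW_y^*}(z)=e_p(\xi'h-\xi h')\chi_T(z)$. For Hermitian $T$, \eqref{pars} gives
\[
\tr(W_yTW_y^*T)=\frac1p\sum_z|\chi_T(z)|^2e_p(\xi'h-\xi h').
\]
Parseval's identity on $\F^2$ now yields $\sum_z|\chi_T(z)|^4=\sum_y|\tr(W_yTW_y^*T)|^2$. A product of two positive semidefinite matrices has nonnegative trace, so
\[
0\le\tr(W_yTW_y^*T)\le\tr(W_yTW_y^*Q)\le\tr(W_yQW_y^*Q).
\]
This proves (iii).
\end{proof}

\section{The uncertainty principle}

We now prove \eqref{main}. If $w\ge1/X$ then $w\le2(w-1/(2X))$, and \eqref{main} is trivial when $2X>\sqrt{pL}$. Replacing $2X$ by $X$, it is enough to show that
\begin{equation}\label{goal}
F(f):=\frac1L\sum_{a\in\cA}\sum_b\max\big(0,w(a,b)-1/X\big)\ll\kappa^{1/8}
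\end{equation}
whenever $\kappa=X^2/(pL)$ lies in $[1/L,1]$.

Choose a unit vector $f$ which maximizes $F$, and put
\[
\Omega=\{(a,b)\in\cA\times\F:\ w(a,b)>1/X\},\qquad T=\frac1L\sum_{(a,b)\in\Omega}\uu_{a,b}\uu_{a,b}^*.
\]
For every unit vector $f'$,
\[
\langle Tf',f'\rangle-\frac{|\Omega|}{LX}\le F(f')\le F(f)=\langle Tf,f\rangle-\frac{|\Omega|}{LX}.
\]
Thus $Tf=\lambda f$, where $\lambda\ge F(f)$ is the largest eigenvalue of $T$. Let $f_a$ be the projection of $f$ onto the span of $\{\uu_{a,b}:(a,b)\in\Omega\}$, for this fixed $a$. Then $\|f_a\|_2\le1$, the vector $f_a$ has at most $X$ nonzero coefficients in the basis of rate $a$, and
\begin{equation}\label{eig}
\lambda f=\frac1L\sum_{a\in\cA}f_a.
\end{equation}

Let $\mu(z)=|\chi_f(z)|^2/p$. By \eqref{pars} and Lemma \ref{amb}, this is a probability measure with $\|\mu\|_\infty\le1/p$ and
\[
\mu(\ell_{a,d})=\sum_bw(a,b)w(a,b+d).
\]
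Take $\cL=\{\ell_{a,d}:a\in\cA,\,d\in\F\}$, and define $U$ and $g$ as in Section \ref{sec:tools}. The definition of $\Omega$ gives $|\langle f_a,\uu_{a,b}\rangle|\le X^{1/2}w(a,b)$ for all $b$. By Lemma \ref{amb}(i),
\begin{equation}\label{dom}
|\chi_{f_a}(z)|\le g(\ell_{a,d})\qquad(z\in\ell_{a,d}).
\end{equation}
We bound $\lambda$ in two ways, in terms of $V=UL\sqrt p$.

First, let $Q=L^{-1}\sum_af_af_a^*$. By \eqref{eig} and the Cauchy--Schwarz inequality, $\lambda^2ff^*\preceq Q$. Also $\sum_z|\chi_Q(z)|^2=p\tr Q^2\le p$. Together with \eqref{dom}, this shows that Lemma \ref{points} applies to $\phi=|\chi_Q|$. By Lemma \ref{amb}(iii),
\[
\lambda^8p^2U^2=\lambda^8\sum_z|\chi_f(z)|^4\le\sum_z|\chi_Q(z)|^4\ll p/L^2+\kappa^{3/2}p^2U^2.
\]
In other words,
\begin{equation}\label{first}
\lambda^8\ll V^{-2}+\kappa^{3/2}.
\end{equation}

Second, we bound the correlation of two rates by an additive energy, in the spirit of \cite{BDFKK}. If $a\ne a'$, the line $\ell_{a',0}$ meets each $\ell_{a,d}$ exactly once. H\"older's inequality, Lemma \ref{amb}(ii) and \eqref{dom} give
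\[
|\langle f_a,f_{a'}\rangle|^4\le X\sum_b|\langle f_a,\uu_{a',b}\rangle|^4
=\frac Xp\sum_{z\in\ell_{a',0}}|\chi_{f_a}(z)|^2\le\frac Xp\sum_dg(\ell_{a,d})^2.
\]
Taking squared norms in \eqref{eig}, we deduce that
\[
\lambda^2\le\frac1L+\Big(\frac X{pL}\sum_{\ell\in\cL}g(\ell)^2\Big)^{1/4}.
\]
Now $g(\ell)^2\le X^2\mu(\ell)\min(\mu(\ell),1/X)$. By \eqref{energy}, and since $XL\le p$ and $\kappa\ge1/L$,
\begin{equation}\label{second}
\lambda^8\ll\frac1{L^4}+\frac{X^3}{pL}\Big(\frac Lp+\frac1X+U\sqrt L\Big)\ll\kappa+\kappa^{3/2}V.
\end{equation}
Use \eqref{first} if $V\ge\kappa^{-1/2}$, and \eqref{second} otherwise. In both cases $\lambda^8\ll\kappa$. This proves \eqref{goal}, and with it Theorem \ref{thm1}.

\medskip

We turn to the lower bound in Corollary \ref{cor1}. Let $f$ be any unit vector. Choose $(a,b)\in\cA\times\F$ with probability $w(a,b)/L$, and put $J=-\log(\sqrt p\,w(a,b))$. The average entropy is $\frac12\log p+\mathbb EJ$. Write $J_+$ and $J_-$ for the positive and negative parts of $J$. Theorem \ref{thm1} says that $\mathbb P(J\le t)\ll(e^t/\sqrt L)^{1/4}$ for $t\ge0$, so
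\begin{equation}\label{plus}
\mathbb EJ_+\ge\int_0^{\frac12\log L}\mathbb P(J>t)\,dt\ge\tfrac12\log L-O(1).
\end{equation}

To bound $J_-$, fix $t>0$. In the basis of rate $a$, let $v_a$ be the part of $f$ on which $J\le-t$, and let $v_a'$ be the part on which $J\le t/2$. They have at most $e^{-t}\sqrt p$ and $e^{t/2}\sqrt p$ coefficients respectively. By \eqref{mub},
\[
|\langle v_a,v_{a'}\rangle|\le e^{-t}\|v_a\|_2\|v_{a'}\|_2,\qquad|\langle v_a',v_{a'}\rangle|\le e^{-t/4}\qquad(a\ne a').
\]
Put $v=\sum_av_a$ and $\theta=\sum_a\|v_a\|_2^2=L\,\mathbb P(J\le-t)$. Then $\|v\|_2^2\le\theta(1+Le^{-t})$, and for each $a$,
\[
\theta=\langle f,v\rangle\le\|v_a\|_2^2+Le^{-t/4}+\|f-v_a'\|_2\|v\|_2.
\]
The mean of $\|f-v_a'\|_2^2$ over $a$ is $q=\mathbb P(J>t/2)$. Averaging, and using $L\ge2$, we get
\[
\theta/2\le Le^{-t/4}+\sqrt{q\theta(1+Le^{-t})}.
\]
Hence $\theta\ll Le^{-t/4}+q$. Dividing by $L$ and integrating over $t$ gives
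\[
\mathbb EJ_-\le C+(C/L)\,\mathbb EJ_+
\]
for an absolute constant $C$. If $L\ge C$, this and \eqref{plus} give $\mathbb EJ\ge\frac12\log L-O(1)$. If $L<C$, it suffices to use the inequality $H_a(f)+H_{a'}(f)\ge\log p$ for $a\ne a'$, from \cite{MU}. Corollary \ref{cor1} follows.

\section{Choice of the frequencies}

We deduce Theorem \ref{thm2} by Maurey's empirical method, applied at each scale as in the work of Rudelson and Vershynin \cite{RV} and Haviv and Regev \cite{HR} on Fourier matrices.

Let $k=\lfloor c\delta^{10}R^{-4}\sqrt{pL}\rfloor$ with $c\le1$. Put $\Psi=\Phi(\cA,\F)$ and $G=\Psi^*\Psi-I$. The entries of $G$ have modulus at most $p^{-1/2}$. If $k\le\delta\sqrt p$, Gershgorin's theorem lets us take $\cB=\F$. Assume then that $k>\delta\sqrt p$. Put $\tau_0=\delta/(2\sqrt k)$, and let $\tau$ run over the numbers $2^i\tau_0\le\sqrt{k/p}$ with $i\ge0$. There are at most $2+\log_2L$ of them.

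A $k$-sparse unit vector $\xx$ satisfies $\|G\xx\|_\infty\le\sqrt{k/p}$. It is also a convex combination of the $4Lp$ vectors $\omega\sqrt{2k}\,\mathbf e_j$, where $\omega^4=1$ and $\mathbf e_j$ is a coordinate vector. Take $n_\tau$ independent samples from this combination, and let $\xx'$ be their average. By Hoeffding's inequality and a union bound over the $Lp$ coordinates, we may fix
\[
1\le n_\tau\ll\frac{k\log p}{p\tau^2}
\]
so that, for every $\xx$, some outcome has $\|G\xx-G\xx'\|_\infty\le\tau/4$. There are at most $(4Lp)^{n_\tau}\le p^{3n_\tau}$ possible vectors $\xx'$. To each we attach the set
\[
Z=\{j\in\cA\times\F:\ |(G\xx')_j|\ge3\tau/4\}.
\]

Put each residue into $\cB$ independently with probability $\rho=2R/L$. A residue accounts for at most $L$ elements of $Z$, so
\[
\mathbb E\exp\big(|Z\cap(\cA\times\cB)|/L\big)\le\exp(2\rho|Z|/L).
\]
By Markov's inequality and a union bound, with probability at least $1-p^{-2}$ we have
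\begin{equation}\label{sample}
|Z\cap(\cA\times\cB)|\le2\rho|Z|+6Ln_\tau\log p
\end{equation}
for all $\tau$ and all the sets $Z$. By Chebyshev's inequality, $|\cB|\ge Rp/L$ with probability at least $1/2$. Fix a set $\cB$ with both properties.

We show by induction on $k'\le k$ that $\Phi(\cA,\cB)$ has RIP of order $k'$ with constant $\delta$. The case $k'=1$ is clear. Let $\xx$ be a $k'$-sparse unit vector supported on $\cA\times\cB$. Splitting off one coordinate, the inductive hypothesis gives $\|\Psi\xx\|_2\le3$. Put $\mathbf y=G\xx$. For each $\tau$, one of the sets $Z$ lies between $\{j:|y_j|\ge\tau\}$ and $\{j:|y_j|\ge\tau/2\}$. Multiplying \eqref{sample} by $\tau^2$ and summing, we obtain
\[
\Sigma:=\sum_{\substack{j\in\cA\times\cB\\|y_j|\ge\tau_0}}|y_j|^2\ll\rho\sum_{\substack{j\in\cA\times\F\\|y_j|\ge\tau_0/2}}|y_j|^2+\frac{Lk\log^3p}p.
\]
The last term is at most $c\delta^{10}$, because $L\le p^{1/3}/\log^2p$.

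We have $y_j=\langle\Psi\xx,\uu_j\rangle-x_j$. For each $j$ in the sum on the right, either $|y_j|\le2|x_j|$, or $|\langle\Psi\xx,\uu_j\rangle|\ge|y_j|/2\ge\tau_0/4$. Terms of the first kind contribute at most $4$. If there are terms of the second kind, apply Theorem \ref{thm1} to $\Psi\xx/\|\Psi\xx\|_2$ with $X=144/\tau_0^2=576k/\delta^2\ge\sqrt p$. Altogether the sum is $O(L(X/\sqrt{pL})^{1/4})$, so
\[
\Sigma\ll R\Big(\frac k{\delta^2\sqrt{pL}}\Big)^{1/4}+c\delta^{10}\ll c^{1/4}\delta^2.
\]
If $c$ is small enough, then
\[
\big|\,\|\Psi\xx\|_2^2-1\big|=|\langle\mathbf y,\xx\rangle|\le\tau_0\|\xx\|_1+\Sigma^{1/2}\le\delta.
\]
This completes the induction and the proof of Theorem \ref{thm2}.

\end{document}
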